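\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cE}{\mathcal{E}}

\title{The diffusion approximation and the stability threshold of Foreground--Background Processor Sharing networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study open multiclass networks with feedback in which each server is shared by the jobs of least attained service. The network starts empty and has renewal input. The service law depends only on the station, and has a finite variance and a continuous hazard rate with a finite limit. Under a pointwise bound on the hazard rates, we prove that every subcritical network is stable. Apart from a boundary case, we also prove that in heavy traffic the measure-valued process of residual service times converges to a linear image of a reflected Brownian motion in the orthant. The bound is sharp for nondecreasing hazard rates and one class per station: beyond it, a ring of three stations with Poisson input is unstable at loads below one. For gamma service times of shape $\theta\geq 1$, all subcritical multiclass networks are stable if and only if $\theta\leq 2$.
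\end{abstract}

\section{Introduction}

We consider an open network of $J$ single-server stations visited by $K$ classes of jobs. At the end of a visit, a job leaves or changes class according to a Markov routing matrix, so it may return to a station many times. The network is of Kelly type, in the sense that the law of a service requirement depends only on the station. Each server is shared equally by those jobs that have received the least service during their current visit. This is the foreground--background (FB) processor sharing discipline, also known as least attained service. We refer to the system as an FB network.

\subsection{Literature and contribution}

The heavy traffic theory of networks with feedback is mostly a theory of head-of-the-line (HL) disciplines. Reiman \cite{reiman} treated FIFO networks with one class per station, for which loads below one essentially suffice for stability \cite{dai}. Harrison and Williams \cite{hw} proposed Brownian models for general disciplines, in which the queue lengths at a station are proportional to its workload. Bramson \cite{bramson96,bramson98} and Williams \cite{williams98b} justified such models for several HL families, including FIFO networks of Kelly type.

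For non-HL disciplines, diffusion limits are known for a single queue under processor sharing \cite{gromoll}, preemptive LIFO \cite{limic} and shortest remaining processing time \cite{gkp,bbp}. Ghazali, Ben Tahar and Ezzidani \cite{gbe} point out that feedback is absent from this literature, and they treat one multiclass processor sharing station with feedback. Their work is our starting point. Their proof merges all the visits of a job into one long service. This is not possible with several stations, or with a discipline that reacts to the start of a new visit.

FB is the standard way to favor short jobs when sizes are unknown. See \cite{nuyens} for a survey, and \cite{kz} for the stationary $M/GI/1$ queue in heavy traffic. The network results that we know of are negative. FB can be unstable when jobs need several resources at once \cite{vbn}, and Kruk \cite{kruk} constructed an unstable subcritical multiclass FB network. Bramson \cite{bramsonLIFO} proved a corresponding result for LIFO.

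We prove a diffusion approximation and a stability theorem for FB networks with any number of stations and arbitrary routing, and we locate the point at which they break down. To our knowledge, neither kind of positive result was available for FB networks with feedback. Unlike the examples just cited, our unstable network has one class per station and no simultaneous use of resources. It can be taken to have Poisson arrivals and Erlang service times with three phases.

\subsection{Methodology and results}

Let a service law have mean $\beta$ and hazard rate $h$. The main parameter of the paper is
\[
\theta=\beta\lim_{x\to\infty}h(x).
\]
For a gamma law, $\theta$ is the shape parameter. Near critical load, almost all the jobs at an FB station have attained a large amount of service, so the queue length is close to $\theta/\beta$ times the workload. When the input rate of such a station falls slowly by one unit, its output rate \emph{rises} by $\theta-1$ units. The station therefore amplifies fluctuations when $\theta>2$.

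We work under one of two pointwise bounds on the hazard rates, (C1) and (C2) below. Both imply $\theta\leq2$. Theorem \ref{thm:main} states that, in heavy traffic and apart from a boundary case, the scaled state descriptor satisfies
\[
\widehat\mu^r(\cdot)\Rightarrow\Delta W^*(\cdot),
\]
where $W^*$ is a semimartingale reflected Brownian motion (SRBM) in $\mathbb R_+^J$ and $\Delta$ is an explicit lifting map. Theorem \ref{thm:stable} gives stability at all subcritical loads. Theorem \ref{thm:unstable} gives an unstable subcritical network for every continuous nondecreasing hazard rate with $2<\theta<\infty$.

The proofs have three steps. First, we represent a fluid FB station by a continuum of constant-rate queues. Truncated workloads are a classical tool for FB \cite{nuyens}, and for related disciplines they are used to recover the state in \cite{abkr,bbp,sgh}. Here they show that the output rate always lies on a tangent to the throughput curve of the overloaded station (Lemma \ref{lem:calc}).

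Second, we derive dissipation inequalities, in the sense of Willems \cite{willems}, from this tangent formula. They show that a fluid solution with a bounded past is invariant (Theorem \ref{thm:rigid}). The use of the relative entropy of flow rates to handle multiclass routing comes from Bramson \cite{bramson96}. Rescaling around an exceptional time then gives both stability and state space collapse. This last argument combines the multiplicative collapse of \cite{bramson98} with the blow-up method of partial differential equations (see \cite{pqs}).

Third, for $\theta>2$, another dissipation inequality reduces a ring of three stations to a linear Skorokhod problem whose solutions spiral outward. Such spirals were found by Bernard and El Kharroubi \cite{bek}, and were studied in \cite{eby,bdh}.

We do not treat unbounded hazard rates, class-dependent service laws or nonempty initial states. We also do not know whether (C2) is necessary for multiclass stability in general.

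\subsection{Organization of the paper}

Section \ref{sec:model} describes the network and its fluid model. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. The proofs use two deterministic results on fluid solutions, which are established in Appendices \ref{app:rigid} and \ref{app:ring}.

\subsection{Notations}

Vectors are columns and a prime denotes transposition. We write $|y|=\sum_i|y_i|$, and $\|y\|$ for the Euclidean norm. A dot is a time derivative, and $\chi(x)=x$. The space $\mathcal M$ of finite measures on $\mathbb R_+$ carries the weak topology, and $\langle g,\xi\rangle=\int g\,d\xi$. The measure $\delta_x^+$ is the unit mass at $x$ if $x>0$, and is zero otherwise. The symbol $\Rightarrow$ means convergence in distribution for the Skorokhod topology. The letter $C$ denotes finite constants whose value may change. A square matrix is a $\mathcal P$-matrix if its principal minors are positive. It is completely-$\mathcal S$ if each principal submatrix maps some positive vector to a positive vector.

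\section{The Queueing Network Model}\label{sec:model}

\subsection{Primitive data and initial conditions}

The classes are partitioned into nonempty sets $\mathcal C(1),\dots,\mathcal C(J)$, and station $j$ serves those in $\mathcal C(j)$. Let $\bC$ be the $J\times K$ matrix with entries $1_{\{k\in\mathcal C(j)\}}$. For a vector $y$ indexed by classes, put $y_{[j]}=\sum_{k\in\mathcal C(j)}y_k$.

Each class $k\in\mathcal C(j)$ has three i.i.d.\ sequences, and all the sequences are independent.
\begin{itemize}
\item The external interarrival times $u_k(i)>0$ have mean $1/\alpha_k$ and finite variance. Their counting process is $E_k$. We allow $\alpha_k=0$, and then $E_k\equiv0$.
\item The $i$th job to enter class $k$, from outside or by feedback, requires service $v_k(i)$, with law $\nu_j$.
\item The $i$th job to complete a class $k$ service joins class $l$ if $\varphi^k(i)$ is the $l$th unit vector, which has probability $p_{kl}$. It leaves if $\varphi^k(i)=0$.
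\end{itemize}
The matrix $P=(p_{kl})$ has spectral radius less than one. Put $Q=(I-P')^{-1}$ and $\lambda=Q\alpha$, and assume that every $\lambda_k$ is positive. The network is empty at time zero, and all processes are set to zero at negative times.

\begin{definition}
A law $\nu$ on $(0,\infty)$ with distribution function $F$ is \emph{regular} if it has a finite variance and a continuous density $f$ on $[0,\infty)$, if $\bar F=1-F$ is positive everywhere, and if the hazard rate $h=f/\bar F$ has a finite limit $h^\infty\geq0$ at infinity.
\end{definition}

\emph{All service laws in this paper are regular.} In particular their hazard rates are bounded. Define
\begin{equation}\label{eq:kappa}
\begin{gathered}
m(x)=\int_0^x\bar F(y)\,dy,\qquad \beta=m(\infty),\qquad\theta=\beta h^\infty,\\
\kappa(x)=h(x)m(x)-F(x)=\int_0^x\big(h(x)-h(y)\big)\bar F(y)\,dy .
\end{gathered}
\end{equation}
Then $\kappa\geq-F$ and $\kappa(\infty)=\theta-1$. A subscript $j$ refers to $\nu_j$. The load of station $j$ is $\rho_j=\beta_j\lambda_{[j]}$, and $\pi_k=\lambda_k/\lambda_{[j]}$ for $k\in\mathcal C(j)$. The network is \emph{subcritical} if every $\rho_j<1$.

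\subsection{Queueing equations}

Let $A_k(t)$ and $D_k(t)$ count the arrivals to and departures from class $k$ up to time $t$, and let $Z_k(t)$ be its population. Let $W_j(t)$ be the remaining work in the current visits to station $j$, and $Y_j(t)$ the cumulative idle time. For $x\in(0,\infty]$, put $V_j^x(t)=\sum_{k\in\mathcal C(j)}\sum_{i\leq A_k(t)}v_k(i)\wedge x$. For $t\geq0$,
\begin{equation}\label{eq:queue}
A(t)=E(t)+\sum_l\sum_{i\leq D_l(t)}\varphi^l(i),\qquad Z=A-D,\qquad W_j(t)=V_j^\infty(t)-t+Y_j(t).
\end{equation}

Let $W_j^x(t)$ be the work needed to bring every job at station $j$ to completion or to attained service at least $x$. Under FB it decreases at rate one whenever it is positive. Put
\[
\tau_j^x(t)=\sup\{s\leq t:W_j^x(s-)=0\},
\]
which is nonincreasing in $x$. Then
\begin{equation}\label{eq:trunc}
W_j^x(t)\geq V_j^x(t)-V_j^x(s-)-(t-s)\quad\text{for } s\leq t,\quad\text{with equality at }s=\tau_j^x(t).
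\end{equation}
A job that arrives at time $s$ and requires at least $y$ reaches attained service $y$ at the first time $u>s$ with $W_j^y(u-)=0$. Hence a job of requirement $y$ that arrived at $s\leq t$ is present at time $t$ if and only if $s\geq\tau_j^y(t)$. Its attained service is then
\[
S_j(s,t)=\sup\{x>0:\tau_j^x(t)>s\}\qquad(\sup\emptyset=0),
\]
and $S_j(s,t)$ is nonincreasing in $s$. If $t_k(i)$ is the $i$th arrival time to class $k\in\mathcal C(j)$, the state descriptor, which records residual service times, is
\begin{equation}\label{eq:mu}
\mu_k(t)=\sum_{i\leq A_k(t)}\delta^+_{v_k(i)-S_j(t_k(i),t)} .
\end{equation}

A job present at time $t$ is called \emph{$x$-old} if it arrived before $\tau_j^x(t)$. Let $Z_k^x(t)$ be the number of $x$-old jobs of class $k$. These jobs receive no service between $\tau_j^x(t)$ and $t$. The remaining work of the $x$-old jobs at station $j$ is therefore
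\begin{equation}\label{eq:old}
U_j^x(t)=W_j(\tau_j^x(t)-).
\end{equation}

\subsection{Fluid model and fluid solution}

Assume $\rho_j\leq1$ for all $j$. Our fluid solutions describe the past of an observation time, which is taken as the origin.

\begin{definition}\label{def:fluid}
A \emph{fluid solution} with starting time $t_0\in[-\infty,0]$ is a family $(\bar A,\bar D,\bar Z,\bar W)$ of Lipschitz functions on $(-\infty,0]$ with the following properties. The derivatives of $\bar A$ and $\bar D$ are denoted by $a$ and $d$.
\begin{itemize}
\item[i)] $\bar A,\bar D$ are nondecreasing, and $\bar Z,\bar W$ are nonnegative and bounded. On $(-\infty,t_0]$ the first two are constant and the last two vanish.
\item[ii)] $a=\alpha+P'd$ and $\dot{\bar Z}=a-d$ almost everywhere on $(t_0,0)$.
\item[iii)] $\dot{\bar W}_j\geq\beta_ja_{[j]}-1$ almost everywhere, with equality where $\bar W_j>0$.
\item[iv)] For $c>1/\beta_j$ let
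\begin{equation}\label{eq:q}
q_j(c,t)=\max_{s\leq t}\big\{\bar A_{[j]}(t)-\bar A_{[j]}(s)-c(t-s)\big\},
\end{equation}
and let $\bar\tau_j(c,t)$ be the largest maximizer. Put $\bar U_j(t)=\inf_{s\leq t}\bar W_j(s)$. Then, for $k\in\mathcal C(j)$,
\begin{equation}\label{eq:fluidZ}
\bar Z_k(t)=\int\Big(\bar A_k(t)-\bar A_k\big(\bar\tau_j(1/m_j(x),t)\big)\Big)\,\nu_j(dx)+\pi_kh_j^\infty\,\bar U_j(t).
\end{equation}
\end{itemize}
\end{definition}

We record three consequences of i)--iii). First,
\begin{equation}\label{eq:nominal}
|\bar A(t)-\bar A(s)-\lambda(t-s)|\leq C\qquad(t_0\leq s\leq t),
\end{equation}
so the maximum in \eqref{eq:q} is attained. The function $q_j(c,\cdot)$ is the content of a fluid queue served at rate $c$, and $\bar\tau_j(c,t)$ is its last zero up to time $t$.

Second, $q_j(\cdot,t)$ is convex, and $s-t$ is a subgradient for every maximizer $s$. So the maximizer is unique for all but countably many $c$.

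Third,
\begin{equation}\label{eq:U}
\beta_jq_j(c,t)\uparrow\bar W_j(t)-\bar U_j(t),\qquad\bar W_j(\bar\tau_j(c,t))\to\bar U_j(t)\qquad\text{as }c\downarrow1/\beta_j .
\end{equation}
Indeed, iii) gives $\beta_j(\bar A_{[j]}(t)-\bar A_{[j]}(s))-(t-s)\leq\bar W_j(t)-\bar W_j(s)$, with equality if $\bar W_j>0$ on $(s,t)$. Taking the supremum over $s$ proves the first limit. The second follows from $\beta_jq_j(c,t)\leq\bar W_j(t)-\bar W_j(\bar\tau_j(c,t))$.

\section{Heavy traffic and stability results}\label{sec:results}

\subsection{Conditions on the service laws}

The positive results use one of the following conditions.
\begin{itemize}
\item[(C1)] Each station serves one class, and $\kappa_j(x)\leq1$ for all $j$ and $x$.
\item[(C2)] $\kappa_j(x)\leq\sqrt{F_j(x)}$ for all $j$ and $x$.
\end{itemize}
Neither is affected by rescaling a service law, and each implies $\theta_j\leq2$.

\begin{lemma}\label{lem:examples}
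Let $\nu$ be regular. If $h$ is nonincreasing, then $\kappa\leq0$. If $h$ is nondecreasing, then $\kappa$ is nondecreasing from $0$ to $\theta-1$. A gamma law of shape at least one is regular, has a nondecreasing hazard rate, has $\theta$ equal to its shape, and satisfies $\kappa\leq(\theta-1)F$.
\end{lemma}

\begin{proof}
The first two claims follow from \eqref{eq:kappa}. For a gamma law of unit scale and shape $\theta\geq1$, the mean is $\theta$ and $h$ is nondecreasing with limit $1$. From $(xf)'=(\theta-x)f$ we get $\int_0^xyf(y)\,dy=\theta F-xf$, and so $m=\theta F+x(\bar F-f)$. Hence $hm-\theta F=-(1-h)(\theta F-xf)\leq0$.
\end{proof}

\subsection{Scaling and heavy traffic conditions}

Fix a network with $\rho_j=1$ for all $j$. The $r$th network has the same service laws and routing. Its external arrival processes are $E_k^r(t)=E_k(\alpha_k^rt/\alpha_k)$, with $\alpha_k^r=0$ and $E^r_k\equiv0$ if $\alpha_k=0$. We assume that, as $r\to\infty$,
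\begin{equation}\label{eq:HT}
\alpha^r\to\alpha,\qquad r(1-\rho_j^r)\to\sigma_j\in\mathbb R\quad\text{for every }j .
\end{equation}
Diffusion scaling is denoted by a hat. Thus $\widehat\mu^r(t)=\mu^r(r^2t)/r$, and likewise for $Z^r$, $W^r$ and $Y^r$.

Let $M$, $\Theta$ and $\Lambda$ be the diagonal matrices with entries $\beta_j$, $\theta_j$ and $\lambda_k$. Define
\begin{align*}
R&=\big(I+M\bC QP'\Lambda\bC'\Theta\big)^{-1},\\
\Gamma&=\mathrm{diag}\{\lambda_{[j]}\mathrm{Var}(\nu_j)\}+M\bC Q\Big(\mathrm{diag}\{\alpha_k^3\mathrm{Var}(u_k(1))\}+\sum_l\lambda_l\,\mathrm{Cov}(\varphi^l(1))\Big)Q'\bC'M .
\end{align*}
The matrix $\Gamma$ is positive definite. By the SRBM with data $(R,\sigma,\Gamma)$ we mean a continuous process $W^*=R(X^*+Y^*)$ in $\mathbb R_+^J$ such that:
\begin{itemize}
\item $X^*$ is a Brownian motion started at $0$, with drift $-\sigma$ and covariance $\Gamma$, and $X^*(t)+\sigma t$ is a martingale for the filtration of $(W^*,X^*,Y^*)$;
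\item each $Y_j^*$ is nondecreasing, starts at $0$, and increases only when $W_j^*=0$.
\end{itemize}
It exists and is unique in law if $R$ is completely-$\mathcal S$ \cite{tw}.

\subsection{Main results}

\begin{definition}
The lifting map $\Delta:\mathbb R_+^J\to\mathcal M^K$ is given by
\[
(\Delta w)_k(dy)=\lambda_k\theta_jw_j\,h_j^\infty e^{-h_j^\infty y}\,dy,\qquad k\in\mathcal C(j).
\]
In particular $(\Delta w)_k=0$ when $h_j^\infty=0$.
\end{definition}

\begin{theorem}\label{thm:main}
Consider initially empty FB networks with regular service laws that satisfy \eqref{eq:HT}. Assume either (C1), or (C2) together with $\theta_j<2$ for all $j$. Then $R$ is well defined and completely-$\mathcal S$, and
\[
(\widehat\mu^r,\widehat W^r)\Rightarrow(\Delta W^*,W^*)\qquad\text{as }r\to\infty,
\]
where $W^*$ is the SRBM with data $(R,\sigma,\Gamma)$.
\end{theorem}

We call a network \emph{stable} if, starting from the empty state, the family $\{|Z(t)|+|W(t)|:t\geq0\}$ is tight.

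\begin{theorem}\label{thm:stable}
A subcritical FB network with regular service laws that satisfies (C1) or (C2) is stable. If its external arrivals are Poisson, the time between successive returns to the empty state has a finite mean.
\end{theorem}

\begin{theorem}\label{thm:unstable}
Let $\nu$ be regular, with a nondecreasing hazard rate and $\theta>2$. There exists $p\in(0,1)$ such that
\begin{equation}\label{eq:window}
\frac{2+p}{1+2p}<(\theta-1)p<\frac2{1+p}.
\end{equation}
For any such $p$, consider a ring of three single-class FB stations with service law $\nu$ and Poisson arrivals of equal rates. After each service, a job moves to the next station with probability $p$ and otherwise leaves. There is $\rho_0<1$ such that, whenever the common load lies in $(\rho_0,1)$,
\[
\mathbb P\Big(\liminf_{t\to\infty}|Z(t)|/t>0\Big)>0 .
\]
\end{theorem}

For the Erlang law with three phases, $p=3/5$ satisfies \eqref{eq:window}. Lemma \ref{lem:examples} and the last two theorems immediately give the following.

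\begin{corollary}
Let $\nu$ be regular, and consider FB networks whose service laws are rescaled copies of $\nu$.
\begin{itemize}
\item[(i)] If $h$ is nonincreasing, all subcritical networks are stable.
\item[(ii)] If $h$ is nondecreasing, all subcritical networks with one class per station are stable if and only if $\theta\leq2$.
\item[(iii)] If $\nu$ is a gamma law of shape $\theta\geq1$, all subcritical multiclass networks are stable if and only if $\theta\leq2$.
\end{itemize}
\end{corollary}

\begin{remark}
Theorem \ref{thm:main} has the form proposed in \cite{hw}, with $Z_k^*=\lambda_k\theta_jW_j^*$. Under processor sharing the constant of proportionality depends on two moments of the service law \cite{gbe}, whereas here it depends on the far tail. For $\Theta=I$ we recover the FIFO reflection matrix, and for $\Theta=0$ the reflection is normal.

The value $2$ is critical for the Brownian model as well. Take two identical stations that feed each other with probability $p$, and let $\gamma=\theta-1$. The diagonal entries of $R$ equal $(1+\gamma p^2)/(1-\gamma^2p^2)$. If $\theta>2$ they are negative for $p$ near one, and then no such SRBM exists \cite{rw}. This is a single-class counterpart of the example of Dai and Wang \cite{dw}.
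\end{remark}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Fluid limits}

Consider the filtration that observes the evolution of the network but not the unfinished service requirements. In it, $D_{[j]}$ has an intensity $\ell_j(t)\leq\sup h_j$. This intensity is $h_j$ evaluated at the least attained service at station $j$, and is zero if the station is empty. The \emph{error processes} are the countably many processes
\[
E_k(t)-\alpha_kt^+,\qquad D_{[j]}(t)-\int_0^{t^+}\ell_j,\qquad\sum_{i\leq D_l(t)}\big(\varphi_k^l(i)-p_{lk}\big),\qquad\sum_{i\leq A_k(t)}\big(g(v_k(i))-\langle g,\nu_j\rangle\big).
\]
In the last one, $k\in\mathcal C(j)$, and $g$ is $\chi$, $\chi\wedge x$ or $1_{(0,x]}$ with $x>0$ rational.

\begin{lemma}\label{lem:errors}
For every error process $\cE$ and every $\delta>0$,
\begin{gather}
\mathbb E\sup_{s\leq u\leq t}|\cE(u)-\cE(s)|^2\leq C(1+t-s)\qquad(s\leq t),\label{eq:err1}\\
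\lim_{L\to\infty}\sup_t\mathbb P\big(|\cE(t)-\cE(s)|>\delta(L+|t-s|)\text{ for some }s\big)=0.\label{eq:err2}
\end{gather}
Under \eqref{eq:HT}, the constant in \eqref{eq:err1} is uniform in large $r$, the processes $\cE^r(r^2\cdot)/r$ are $C$-tight, and for every $T$,
\begin{equation}\label{eq:err3}
\mathbb P\big(|\cE^r(t)-\cE^r(s)|\leq\delta(r+t-s)\text{ for all }s\leq t\leq r^2T\big)\to1 .
\end{equation}
\end{lemma}

\begin{proof}
For a renewal process with finite variance, \eqref{eq:err1} is standard when $s=0$. It extends to all $s$ because the mean residual interarrival time is bounded. For the second process it is Doob's inequality. It follows that the increments of $A$ and $D$ over $[s,t]$ have means at most $C(1+t-s)$.

The event $\{A_k(t)\leq n\}$ depends on the sequence $v_k$ only through its first $n$ terms. So $A_k(t)$ is a stopping time for that sequence, given the other primitives. The same holds for $D_l(t)$ and $\varphi^l$. Doob's inequality and Wald's second identity now give \eqref{eq:err1} for the last two processes. Chebyshev's inequality on the windows $[t-2^iL,t+2^iL]$, summed over $i\geq0$, gives \eqref{eq:err2}.

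Under \eqref{eq:HT},  the first scaled process is $C$-tight by the renewal functional central limit theorem. The second is a martingale with vanishing jumps and a uniformly Lipschitz bracket, so it is $C$-tight too. Consequently $D^r(r^2\cdot)/r^2$ and $A^r(r^2\cdot)/r^2$ are $C$-tight. Donsker's theorem and a time change handle the last two processes. For \eqref{eq:err3}, use the modulus of continuity when $t-s\leq r^{3/2}$, and the tightness of the supremum otherwise.
\end{proof}

The next proposition is deterministic. Take sample paths, indexed by $n$, of networks with fixed service laws and routing. Suppose that $\alpha^n\to\alpha$, where $\alpha$ gives loads $\rho_j\leq1$. Take times $t_n\geq0$ and scales $L_n\to\infty$. For $t\leq0$ put
\[
\bar A^n(t)=\frac{A^n(t_n+L_nt)-A^n(t_n)}{L_n},\qquad\bar Z^n(t)=\frac{Z^n(t_n+L_nt)}{L_n},\qquad\bar\tau_j^{x,n}(t)=\frac{\tau_j^{x,n}(t_n+L_nt)-t_n}{L_n}.
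\]
The processes $D$, $V^x$ and $\cE$ are scaled like $A$. The processes $W$, $Z^x$ and $U^x$ are scaled like $Z$.

\begin{proposition}\label{prop:fluid}
Suppose that
\begin{itemize}
\item[(a)] $\sup_{t\leq0}|\bar\cE^n(t)|/(1+|t|)\to0$ for every error process;
\item[(b)] $|\bar Z^n(t)|+|\bar W^n(t)|\leq C+\varepsilon_n|t|$ for all $t\leq0$, where $\varepsilon_n\to0$;
\item[(c)] $\lim_{x\to\infty}\limsup_n|\bar Z_k^{x,n}(t)-\pi_kh_j^\infty\bar U_j^{x,n}(t)|=0$ for all $t\leq0$, $j$ and $k\in\mathcal C(j)$.
\end{itemize}
Then a subsequence of $(\bar A^n,\bar D^n,\bar Z^n,\bar W^n)$ converges locally uniformly to a fluid solution. Along it, for each $t$, we have $\bar\tau_j^{x,n}(t)\to\bar\tau_j(1/m_j(x),t)$ for all but countably many $x$.

If all $\rho_j<1$, then (c) follows from (a) and (b). If $t_n/L_n$ is bounded, then (b) and (c) follow from (a). In that case the arrival rates may also be bounded functions of time, provided they converge almost everywhere after rescaling.
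\end{proposition}

\begin{proof}
By (a) and the bound on $\ell_j$, the increments of $\bar D^n$ over $[s,t]$ are at most $C(t-s)+o(1)$, locally uniformly. By \eqref{eq:queue}, the same holds for $\bar A^n$, $\bar Z^n$ and $\bar W^n$. Choose a subsequence along which these functions converge and $-t_n/L_n\to t_0$. Properties i)--iii) follow from \eqref{eq:queue}, (a) and (b). By monotonicity in $x$ and the continuity of $F_j$ and $m_j$, assumption (a) extends to irrational $x$.

Fix $j$ and $t$. From \eqref{eq:queue}, (a) and (b) we get $-\bar A_k^n(s)\leq(\lambda_k+o(1))|s|+C$, uniformly in $s\leq0$. For finite $x$ we have $m_j(x)\lambda_{[j]}<1$. The equality in \eqref{eq:trunc}, whose left side is nonnegative, therefore shows that $\bar\tau_j^{x,n}(t)$ is bounded in $n$. By \eqref{eq:trunc}, each of its limit points is a maximizer in \eqref{eq:q} with $c=1/m_j(x)$. This proves its convergence outside a countable set of values of $x$.

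Take $x$ outside this set. A job of requirement $y$ is present and not $x$-old exactly when it arrived at or after $\tau_j^{y\wedge x}$. Partition $(0,x]$ at nonexceptional points, and bound $\tau_j^y$ on each cell by its values at the endpoints. On the first cell, use zero as the lower bound for the count. By (a), the resulting counts converge to upper and lower Riemann--Stieltjes sums of a bounded monotone function. Refining the partition gives
\[
\bar Z_k^n(t)-\bar Z_k^{x,n}(t)\to\int\Big(\bar A_k(t)-\bar A_k\big(\bar\tau_j(1/m_j(y\wedge x),t)\big)\Big)\nu_j(dy).
\]
By \eqref{eq:old}, $\bar U_j^{x,n}(t)\to\bar W_j(\bar\tau_j(1/m_j(x),t))$. Now let $x\to\infty$. Monotone convergence, (c) and \eqref{eq:U} give \eqref{eq:fluidZ}.

If $\rho_j<1$, the bound on $\bar\tau_j^{x,n}(t)$ also holds for $x=\infty$. It is trivial if $t_n/L_n$ is bounded. In both cases the $x$-old jobs arrived in a bounded interval of scaled time and have requirements above $x$. So (a) gives
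\[
\limsup_n\bar Z_k^{x,n}(t)\leq C\bar F_j(x),\qquad\limsup_n\bar U_j^{x,n}(t)\leq C(\beta_j-m_j(x)),
\]
and (c) follows. Finally, if $t_n/L_n$ is bounded, (b) follows from the bound on increments and the empty start. The arrival rates then enter the proof only through ii).
\end{proof}

The following theorem is proved in Appendix \ref{app:rigid}.

\begin{theorem}\label{thm:rigid}
Assume (C1) or (C2), and $\rho_j\leq1$ for all $j$. Then every fluid solution has $q_j(c,t)=0$ for all $j$, all $c>1/\beta_j$ and all $t\leq0$. If $\rho_j<1$, then $\bar W_j$ and $\bar Z_{[j]}$ also vanish identically.
\end{theorem}

\subsection{State space collapse}

At critical load, a job may stay far longer than a fluid time window. To control such jobs we use a law of large numbers that is uniform over all profiles of attained service.

\begin{lemma}\label{lem:stairs}
Fix $k\in\mathcal C(j)$ and $\delta\in(0,1)$. With probability tending to one as $r\to\infty$, for all $N\leq r^3$ and all $\infty\geq x_1\geq\dots\geq x_N\geq0$,
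\[
\Big|\sum_{i\leq N}1_{\{v_k(i)>x_i\}}-\sum_{i\leq N}\bar F_j(x_i)\Big|\leq\delta\sum_{i\leq N}\bar F_j(x_i)+\sqrt r .
\]
If $h_j^\infty>0$, then also $\max_{i\leq r^3}v_k(i)\leq\log^2r$ with probability tending to one.
\end{lemma}

\begin{proof}
Choose $0=y_0<\dots<y_{l^*}$ with $\bar F_j(y_l)=(1+\delta/3)^{-l}$, stopping at the first value below $r^{-3}$. Then $l^*=O(\log r)$. By Bernstein's inequality, a binomial variable of mean $z$ differs from $z$ by more than $\delta z/3+\log^2r$ with probability at most $2\exp(-\log^2r/C)$. Apply this to the number of indices with $v_k(i)>y_l$, for every $l$ and every subinterval of $[1,r^3]$, and take a union bound.

The sets $\{i:y_l\leq x_i<y_{l+1}\}$ are intervals. On each of them, compare $x_i$ with the two endpoints. On $\{i:x_i\geq y_{l^*}\}$ both sums are $O(\log^2r)$. In total, the relative error is at most $\delta$ and the additive error is $O(\log^3r)$. The last claim holds because $\bar F_j$ decays exponentially when $h_j^\infty>0$.
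\end{proof}

\begin{theorem}\label{thm:ssc}
Assume \eqref{eq:HT}, and (C1) or (C2). Fix $T>0$ and put $L_r=r+\sup_{t\leq r^2T}(|Z^r(t)|+|W^r(t)|)$. For all $y\geq0$ and $k\in\mathcal C(j)$,
\[
\frac1{L_r}\sup_{t\leq r^2T}\Big|\mu_k^r(t)((y,\infty))-\lambda_k\theta_je^{-h_j^\infty y}W_j^r(t)\Big|\to0\quad\text{in probability.}
\]
\end{theorem}

\begin{proof}
By a diagonal argument, there are events of probability tending to one on which $|A^r(r^2T)|\leq r^3$, and on which \eqref{eq:err3} and Lemma \ref{lem:stairs} hold with $\delta=o(1)$, for each fixed error process. Choose any sequence $r\to\infty$, any sample paths in these events, and any times $t_r\leq r^2T$. It suffices to show that the difference at time $t_r$ is $o(L_r)$ along a subsequence. Conditions (a) and (b) of Proposition \ref{prop:fluid} hold with scales $L_r$. We drop the index $r$, and we note that $\lambda_k\theta_j=\pi_kh_j^\infty$.

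\emph{Step 1: old jobs.} Fix $j$ and a large $x$. For $t\leq r^2T$, let $\mu_k^x(t)$ be the part of $\mu_k(t)$ due to the $x$-old jobs, and put
\[
N_k(y)=\int_{[0,\tau_j^x(t))}\bar F_j\big(S_j(s,t)+y\big)\,dA_k(s).
\]
The estimates in this step are uniform in $t$. By \eqref{eq:mu} and Lemma \ref{lem:stairs}, uniformly in $y\geq0$,
\begin{equation}\label{eq:N}
\mu_k^x(t)((y,\infty))=(1+o(1))N_k(y)+O(\sqrt r).
\end{equation}
In particular $N_{[j]}(0)=O(L)$.

By \eqref{eq:queue} and \eqref{eq:err3}, an interval of length $u$ in $[0,r^2T]$ contains $(\lambda_k+o(1))u+O(L)$ class $k$ arrivals. The integrand in $N_k(y)$ is nondecreasing in $s$ and is at most $\bar F_j(x)$. Its level sets are intervals, and integration over the levels gives
\begin{equation}\label{eq:Nk}
N_k(y)=\pi_kN_{[j]}(y)+O(L\bar F_j(x))+o(L).
\end{equation}
Put $\eta=\sup_{z\geq x}|h_j(z)-h_j^\infty|$. Since $S_j(s,t)\geq x$ in the integral,
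\begin{equation}\label{eq:Ny}
e^{-(h_j^\infty+\eta)y}N_{[j]}(0)\leq N_{[j]}(y)\leq e^{-(h_j^\infty-\eta)y}N_{[j]}(0).
\end{equation}

If $h_j^\infty>0$, sum \eqref{eq:N} over $k$ and integrate over $0\leq y\leq\log^2r$. This gives
\begin{equation}\label{eq:NU}
N_{[j]}(0)=h_j^\infty U_j^x(t)+O(\eta L)+o(L).
\end{equation}
If $h_j^\infty=0$, then at most $\eta L$ jobs have residual service above $1/\eta$, because $W_j\leq L$. So \eqref{eq:NU} again holds, by \eqref{eq:N} and \eqref{eq:Ny} at $y=1/\eta$. Combining \eqref{eq:N}--\eqref{eq:NU}, we get for each fixed $y$
\begin{equation}\label{eq:oldssc}
\lim_{x\to\infty}\limsup_{r}\frac1L\sup_{t\leq r^2T}\Big|\mu_k^x(t)((y,\infty))-\pi_kh_j^\infty e^{-h_j^\infty y}U_j^x(t)\Big|=0 .
\end{equation}

\emph{Step 2: the other jobs.} Equation \eqref{eq:oldssc} at $y=0$ implies condition (c). So a subsequence converges to a fluid solution. By Theorem \ref{thm:rigid}, it has $\bar\tau_j(c,0)=0$ for all $c$. Hence $t_r-\tau_j^x(t_r)=o(L)$ for every $x$. The limit is continuous, so the number of jobs that are not $x$-old at time $t_r$ is $o(L)$, and $W_j(t_r)-U_j^x(t_r)=o(L)$ by \eqref{eq:old}. The result now follows from \eqref{eq:oldssc}.
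\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{lemma}
Under the assumptions of Theorem \ref{thm:main}, $R$ exists and is completely-$\mathcal S$.
\end{lemma}

\begin{proof}
Inverses of $\mathcal P$-matrices are $\mathcal P$-matrices, and $\mathcal P$-matrices are completely-$\mathcal S$ \cite{cps}. With $B=\bC QP'\Lambda\bC'$, it is therefore enough to show that $I+MB\Theta$ is a $\mathcal P$-matrix.

Suppose first that every $\theta_j<2$. Since $M^{-1}=\bC\Lambda\bC'$,
\[
M^{-1}+B+B'=\bC Q(\Lambda-P'\Lambda P)Q'\bC' .
\]
This is positive semidefinite, by the identity $\Lambda-P'\Lambda P=\mathrm{diag}\{\alpha\}+\sum_l\lambda_l\mathrm{Cov}(\varphi^l(1))$, which is also used in \cite{gbe}. If all $\theta_j>0$, then $M^{-1}\Theta^{-1}+B$ has a positive definite symmetric part. It is thus a $\mathcal P$-matrix, and so is $M(M^{-1}\Theta^{-1}+B)\Theta$. An index with $\theta_j=0$ gives a unit column of $I+MB\Theta$, and can be deleted from every principal minor.

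Under (C1), we have $I+MB\Theta=M(I+QP'\Theta)M^{-1}$. Let $\Theta_{\mathcal I}$ be $\Theta$ with the entries outside a set $\mathcal I$ replaced by zero. The principal minor on $\mathcal I$ equals
\[
\det(I+QP'\Theta_{\mathcal I})=\det Q\cdot\det\big(I+P'(\Theta_{\mathcal I}-I)\big).
\]
The entries of $\Theta_{\mathcal I}-I$ lie in $[-1,1]$. So $P'(\Theta_{\mathcal I}-I)$, like $P'$, has spectral radius less than one, and both factors are positive.
\end{proof}

We use the oscillation inequality of \cite[Theorem 5.1]{williams98a}. Let $R$ be completely-$\mathcal S$, and let $w=x+Ry\geq0$ be c\`adl\`ag paths, where each $y_j$ is nonnegative, nondecreasing, and increases only when $w_j=0$. Then the oscillations of $w$ and $y$ on any interval are at most a constant, depending on $R$, times that of $x$.

Eliminating $A$ and $D$ from \eqref{eq:queue} gives $W^r+M\bC QP'Z^r=X^r+Y^r$, where
\[
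X^r(t)=\bC\cE^r_v(t)+M\bC Q\big(\cE_u^r(t)+\cE_\varphi^r(t)\big)-(1-\rho^r)t .
\]
Here $\cE_v^r$ is the vector of service errors with $g=\chi$, $\cE_u^r$ is the vector of arrival errors, and $\cE_\varphi^r$ is the vector of routing errors summed over $l$. With $\widehat X^r=X^r(r^2\cdot)/r$, it follows that
\[
\widehat W^r=R(\widehat X^r+\epsilon^r)+R\widehat Y^r,\qquad\epsilon^r=M\bC QP'\big(\Lambda\bC'\Theta\widehat W^r-\widehat Z^r\big).
\]
By Theorem \ref{thm:ssc} at $y=0$, the difference $\Lambda\bC'\Theta\widehat W^r-\widehat Z^r$ is $o(L_r/r)$ in probability, uniformly on $[0,T]$. The oscillation inequality gives
\[
L_r/r\leq C\big(1+\sup\nolimits_{t\leq T}|\widehat X^r(t)|\big)+o(L_r/r)\quad\text{in probability}.
\]
Since $\widehat X^r$ is $C$-tight, $L_r/r$ is tight and $\epsilon^r\Rightarrow0$. A second use of the oscillation inequality shows that $(\widehat W^r,\widehat X^r,\widehat Y^r)$ is $C$-tight. Also $A^r(r^2t)/r^2$ and $D^r(r^2t)/r^2$ converge to $\lambda t$. By the functional central limit theorem and a time change, $\widehat X^r\Rightarrow X^*$. Every limit point satisfies the pathwise conditions that define the SRBM.

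It remains to check the martingale condition. Use the filtration that reveals each service requirement at its arrival, each routing vector at its departure, and each interarrival time at its start. The network processes are adapted to it. The processes $\cE_v^r$, $\cE_\varphi^r$ and
\[
\sum_{i\leq E_k^r(t)+1}\big(1-\alpha_ku_k(i)\big)\qquad(\alpha_k>0)
\]
are martingales, because each centered summand is independent of everything revealed before it. Their second moments are $O(1+t)$. The last one differs from the $k$th component of $\cE_u^r$ by at most $1+\alpha_ku_k(E^r_k(t)+1)$. This is $o(r)$ in probability, uniformly on $[0,r^2T]$. By uniform integrability, the martingale property passes to every limit point.

Uniqueness in law now gives $\widehat W^r\Rightarrow W^*$. Finally, apply Theorem \ref{thm:ssc} on a finite grid of values of $y$. Since $L_r/r$ is tight and tail functions are monotone, the Prohorov distance between $\widehat\mu_k^r(t)$ and $(\Delta\widehat W^r(t))_k$ tends to zero in probability, uniformly on $[0,T]$. The map $\Delta$ is continuous, so the theorem follows. \qed

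\subsection{Proof of Theorem \ref{thm:stable}}

Put $N(t)=|Z(t)|+|W(t)|$, and suppose that this family is not tight. Then there is $\eta>0$ such that $\sup_t\mathbb P(N(t)>b)>\eta$ for every $b$. By \eqref{eq:err2}, for each $n$ we can choose a level $b_n\geq n$, a time $s_n$ and a sample path such that $N(s_n)>b_n$ and the first $n$ error processes satisfy
\[
|\cE(s_n)-\cE(s)|\leq n^{-2}(b_n+s_n-s)\qquad(s\leq s_n).
\]
Choose $t_n\in[0,s_n]$ at which $N(t)-(s_n-t)/n$ exceeds $b_n$ and is within $1$ of its supremum over $[0,s_n]$. Put $L_n=N(t_n)$. Then $L_n\geq b_n$ and $s_n-t_n\leq nL_n$, and
\[
N(s)\leq L_n+1+(t_n-s)/n\qquad(s\leq t_n).
\]
These bounds give (a) and (b) of Proposition \ref{prop:fluid}. We obtain a fluid solution with $|\bar Z(0)|+|\bar W(0)|=1$, which contradicts Theorem \ref{thm:rigid}.

Now let the arrivals be Poisson, and choose $b$ with $\mathbb P(N(t)\leq b)\geq1/2$ for all $t$. Suppose that $N(t)\leq b$ and that external arrivals are stopped at time $t$. The total remaining work, future visits included, then has conditional mean at most $Cb$. Hence the original network is empty at time $t+2Cb$ with probability at least $\frac14e^{-2Cb|\alpha|}$. Returns to the empty state are regeneration times, and each empty period has mean $1/|\alpha|$. By the renewal-reward theorem, the cycle length has a finite mean. \qed

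\subsection{Proof of Theorem \ref{thm:unstable}}\label{sec:unstable}

Put $\gamma=\theta-1>1$, and let $p_0\in(0,1)$ solve $\gamma p_0(1+p_0)=2$. Since $(2+p)(1+p)<2(1+2p)$ on $(0,1)$, every $p$ slightly smaller than $p_0$ satisfies \eqref{eq:window}.

Normalize $\beta=1$, and write the external rate at each station as $1-p-\varepsilon$. The load is then $1-\varepsilon/(1-p)$. We consider fluid solutions translated to $[0,2]$, with starting time $0$. In them, the external rate at station $1$ is raised by $4\varepsilon$ during $[0,t_1)$, for some $t_1\in[0,1]$. Given constants $v_0,\delta>0$, consider two properties of the functions $(z,w)=(\bar Z,\bar W)/\varepsilon$:
\begin{itemize}
\item[(G0)] $|w(1)|>v_0$ and $\min_jw_j(1)<\delta$.
\item[(G1)] If $|w(1)|\geq v_0$ and $\min_jw_j(1)\leq\delta$, then $|w(2)|>2v_0$, $\min_jw_j(2)<2\delta$ and $\inf_{[1,2]}|z|>v_0/2$.
\end{itemize}
The failure of either property is preserved under uniform limits. The next proposition is proved in Appendix \ref{app:ring}.

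\begin{proposition}\label{prop:ring}
There are $v_0,\delta,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, every such fluid solution satisfies (G1), and also satisfies (G0) if $t_1=1$.
\end{proposition}

Fix $\varepsilon<\varepsilon_0$. Let $\mathbb P_T$ be the law of the stochastic ring in which the Poisson rate at station $1$ is raised by $4\varepsilon$ during $[0,T)$. It is equivalent to $\mathbb P$. With the arrivals centered at their new mean, \eqref{eq:err1} and \eqref{eq:err2} hold uniformly in $T$. So there are events $\Omega_T$, with $\mathbb P_T(\Omega_T)\to1$, on which $\sup_{t\geq0}|\cE(t)|/(T+t)=o(1)$ for each error process.

We claim that, for large $T$ and on $\Omega_T$, the functions
\[
\big(Z(L\,\cdot),W(L\,\cdot)\big)/(\varepsilon L)
\]
satisfy (G1) for every $L\geq T$, and (G0) for $L=T$. Otherwise there are counterexamples with $L_n\geq T_n\to\infty$ and $T_n/L_n\to t_1$. Proposition \ref{prop:fluid}, with $t_n=2L_n$, then gives a fluid solution that contradicts Proposition \ref{prop:ring}.

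Property (G0) gives the premise of (G1) at scale $T$. The conclusion of (G1) at scale $L$ gives its premise at scale $2L$. By induction, $|Z(t)|\geq\varepsilon v_0t/4$ for all $t\geq T$ on $\Omega_T$. This event has positive probability under $\mathbb P_T$, and hence under $\mathbb P$. \qed

\appendix

\section{Invariance of the fluid solutions}\label{app:rigid}

In Sections \ref{sec:calc} and \ref{sec:diss} we fix a fluid solution and a station, and we drop the bars and the index $j$. The symbols $A,a,d,Z$ denote station totals, and bold letters denote vectors indexed by the classes of the station. Relations between derivatives hold almost everywhere.

\subsection{The tangent formula}\label{sec:calc}

Put $c_0=1/\beta$. For $c>c_0$ define $x_c$ by $m(x_c)=1/c$, and let $x_{c_0}=\infty$. Set
\[
b(c)=cF(x_c),\qquad\kappa_c=\kappa(x_c).
\]
An FB queue overloaded at rate $c$ completes essentially only the jobs smaller than $x_c$ \cite{nuyens}, so $b(c)$ is its throughput. Since $\bar F(x_c)\,dx_c=-c^{-2}dc$, the function $b$ is $C^1$ on $[c_0,\infty)$, with
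\[
b(c_0)=c_0,\qquad b'(c)=-\kappa_c .
\]

Define a measure on $[c_0,\infty)$ and a rate by
\[
\omega_t(dc)=(t-\tau(c,t))\,dc+c_0U(t)\delta_{c_0}(dc),\qquad\hat c(t)=c_0\vee\sup_{s<t}\frac{A(t)-A(s)}{t-s}.
\]
Because $A$ is Lipschitz, the values $\hat c(t)$ and the supports of $\omega_t$ lie in a fixed compact interval. Also $a\leq\hat c$. For $c>c_0$ we have $\omega_t((c,\infty))=q(c,t)$, and this is positive exactly when $c<\hat c(t)$. By \eqref{eq:U}, the total mass of $\omega_t$ is $c_0W(t)$.

\begin{lemma}\label{lem:calc}
Let $\psi\in C^1[c_0,\infty)$ with $\psi(c_0)=0$. Then $\langle\psi',\omega_t\rangle$ is Lipschitz in $t$, and
\begin{equation}\label{eq:calc}
\frac d{dt}\langle\psi',\omega_t\rangle=1_{\{W>0\}}\big(\psi(\hat c)+\psi'(\hat c)(a-\hat c)\big).
\end{equation}
Moreover $Z(t)=\int(1+\kappa_c)\,\omega_t(dc)$. Consequently $d=a$ on $\{W=0\}$, and
\begin{equation}\label{eq:tangent}
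d=b(\hat c)+b'(\hat c)(a-\hat c)\quad\text{on }\{W>0\}.
\end{equation}
\end{lemma}

\begin{proof}
If $\psi\in C^2$, then $\langle\psi',\omega_t\rangle=\psi'(c_0)c_0W(t)+\int_{c_0}^\infty\psi''(c)q(c,t)\,dc$. We have $c_0\dot W=(a-c_0)1_{\{W>0\}}$ and $\dot q(c,\cdot)=(a-c)1_{\{c<\hat c\}}$. Fubini's theorem and an integration by parts give \eqref{eq:calc} in integrated form. That form extends to $\psi\in C^1$ by approximation.

Next, $A(t)-A(\tau(c,t))=q(c,t)+c(t-\tau(c,t))$. Insert this in \eqref{eq:fluidZ}, with $c=1/m(x)$. By Fubini's theorem, the first term contributes $\int_{(c_0,\infty)}\bar F(x_c)\,\omega_t(dc)$. The change of variable turns $\nu(dx)$ into $h(x_c)c^{-2}dc$, so the second term contributes $\int_{(c_0,\infty)}h(x_c)m(x_c)\,\omega_t(dc)$. The remaining term is $h^\infty U=(1+\kappa_{c_0})c_0U$. This proves the formula for $Z$. To obtain $d=a-\dot Z$, apply \eqref{eq:calc} with $\psi(c)=c-b(c)$.
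\end{proof}

The lemma uses neither (C1) nor (C2), and it applies equally to the solutions of Section \ref{sec:unstable}.

\subsection{Dissipation inequalities}\label{sec:diss}

\begin{lemma}\label{lem:quad}
Suppose that $\kappa\leq1$. Let $\psi(c)=(c-c_0)^2-(b(c)-c_0)^2$ and $G(t)=\langle\psi',\omega_t\rangle$. Then $\psi'\geq0$, $\psi'(c_0)=0$, and
\[
\dot G\leq(a-c_0)^2-(d-c_0)^2 .
\]
\end{lemma}

\begin{proof}
Since $|b'|\leq1$, we have $|b(c)-c_0|\leq c-c_0$, and hence $\psi'\geq0$. By Lemma \ref{lem:calc}, the right side minus the left side equals $(1-\kappa_{\hat c}^2)(a-\hat c)^21_{\{W>0\}}$.
\end{proof}

Write $\mathsf H(y|z)=y\log(y/z)-y+z$, with $0\log0=0$.

\begin{lemma}\label{lem:ent}
Suppose that $\kappa\leq\sqrt F$. Let $\psi(c)=\mathsf H(c|c_0)-\mathsf H(b(c)|c_0)$ and $G(t)=\langle\psi',\omega_t\rangle$. Then $\psi\in C^1$, $\psi'(c_0)=0$, and $\psi'>0$ on $(c_0,\infty)$. For each $c>c_0$ there is $\delta_c>0$ such that
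\[
\dot G+\delta_c\big(\dot q(c,\cdot)^-\big)^3\leq\mathsf H(a|c_0)-\mathsf H(d|c_0).
\]
\end{lemma}

\begin{proof}
Since $\kappa\geq-F$, the assumption gives $c\kappa_c^2\leq b(c)$. Hence
\[
\psi'(c)=\log(c/c_0)+\kappa_c\log(b(c)/c_0)
\]
is continuous, the last term being read as zero where $b=0$. Integrating the bound on $b'$ also gives $\sqrt{b(c)}\geq2\sqrt{c_0}-\sqrt c$.

For $c>c_0$, put $u=c_0/c$ and $y=\sqrt{F(x_c)}<1$. Then
\[
\psi'(c)=-\log u+\kappa_c\log(y^2/u),\qquad|\kappa_c|\leq y,\qquad\sqrt u\leq(1+y)/2 .
\]
If $y^2\geq u$, then $\psi'(c)>0$ because $0\leq\log(y^2/u)<-\log u$. If $y^2<u$, then the strict convexity of $y\log y$ gives
\[
\psi'(c)\geq2y\log y-(1+y)\log u\geq2\Big(y\log y-(1+y)\log\frac{1+y}2\Big)>0 .
\]

On $\{W=0\}$, both sides of the claimed inequality vanish. On $\{W>0\}$, write $s=\hat c-a\in[0,\hat c]$, $b=b(\hat c)$ and $\kappa=\kappa_{\hat c}$, so that $d=b+\kappa s$. Lemma \ref{lem:calc} and Taylor's formula give
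\[
\mathsf H(a|c_0)-\mathsf H(d|c_0)-\dot G=\int_0^s(s-z)\Big[\frac1{\hat c-z}-\frac{\kappa^2}{b+\kappa z}\Big]dz,
\]
where the last fraction is omitted if $\kappa=0$. If $\kappa>0$, that fraction is at most $1/\hat c$. If $\kappa<0$, then $b\geq|\kappa|\hat c$, so it is at most $|\kappa|/(\hat c-z)\leq F(x_{\hat c})/(\hat c-z)$. In every case the bracket is at least $\bar F(x_{\hat c})z/\hat c^2$, and the integral is at least $\bar F(x_{\hat c})s^3/(6\hat c^2)$.

Where $\dot q(c,\cdot)<0$ we have $\hat c>c$. There $\bar F(x_{\hat c})\geq\bar F(x_c)$ and $s\geq c-a=\dot q(c,\cdot)^-$. Since $\hat c$ is bounded, the inequality follows.
\end{proof}

It remains to account for the class composition of the flows. For $\mathbf y\geq0$ let
\[
\Psi(\mathbf y)=\sum_ky_k\log\frac{y_k}{\pi_k|\mathbf y|}.
\]
This function is nonnegative, continuous, convex and homogeneous of degree one, and hence subadditive. It vanishes on multiples of $\boldsymbol\pi$. The chi-square bound on relative entropy gives $\Psi(\mathbf y)\leq C\big|\mathbf y-|\mathbf y|\boldsymbol\pi\big|$.

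\begin{lemma}\label{lem:mix}
Let $G^{\rm mix}(t)=\int\Psi\big(\mathbf A(t)-\mathbf A(\tau(1/m(x),t))\big)\,\nu(dx)$. The integrand is bounded uniformly in $x$ and $t$, and for $s<t$,
\[
G^{\rm mix}(t)-G^{\rm mix}(s)\leq\int_s^t\big(\Psi(\mathbf a)-\Psi(\mathbf d)\big).
\]
\end{lemma}

\begin{proof}
Boundedness follows from \eqref{eq:nominal}. Fix $x$ and write $\tau_t=\tau(1/m(x),t)$. Either $\tau_t=\tau_s$ or $\tau_t\geq s$. In both cases, subadditivity gives
\[
\Psi\big(\mathbf A(\tau_t)-\mathbf A(\tau_s)\big)+\Psi\big(\mathbf A(t)-\mathbf A(\tau_t)\big)\leq\Psi\big(\mathbf A(s)-\mathbf A(\tau_s)\big)+\int_s^t\Psi(\mathbf a).
\]
By \eqref{eq:fluidZ},
\[
\mathbf D(t)-\mathbf D(s)=\int\big(\mathbf A(\tau_t)-\mathbf A(\tau_s)\big)\nu(dx)+h^\infty(U(s)-U(t))\boldsymbol\pi,
\]
and $U$ is nonincreasing. Jensen's inequality therefore yields
\[
\Psi(\mathbf D(t)-\mathbf D(s))+G^{\rm mix}(t)-G^{\rm mix}(s)\leq\int_s^t\Psi(\mathbf a).
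\]
Sum this over the cells of a partition of $[s,t]$ and let the mesh tend to zero. The first terms add up to $\int_s^t\Psi(\mathbf d)$ in the limit, by Lebesgue differentiation and bounded convergence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}

\emph{Step 1: a Lyapunov function.} Under (C1), identify classes with stations. Let $n_j\geq1$ solve $n_j=1+\sum_kp_{jk}n_k$. With $G_j$ from Lemma \ref{lem:quad}, put
\[
\mathcal L=\sum_j\frac{n_j}{\lambda_j}\Big(G_j+2(1/\beta_j-\lambda_j)\bar Z_j\Big).
\]
Then $\dot{\mathcal L}\leq\sum_jn_j\big((a_j-\lambda_j)^2-(d_j-\lambda_j)^2\big)/\lambda_j$. On $(t_0,0)$ we have $a-\lambda=P'(d-\lambda)$. Since $P'\lambda\leq\lambda$, the Cauchy--Schwarz inequality gives $(a_k-\lambda_k)^2/\lambda_k\leq\sum_jp_{jk}(d_j-\lambda_j)^2/\lambda_j$. Hence
\begin{equation}\label{eq:L1}
\dot{\mathcal L}\leq-\sum_j(d_j-\lambda_j)^2/\lambda_j\leq-\sum_j(a_j-\lambda_j)^2/\lambda_j .
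\end{equation}

Under (C2), take $G_j$ from Lemma \ref{lem:ent} and put
\[
\mathcal L=\sum_j\Big(G_j+G_j^{\rm mix}+\bar Z_{[j]}\log(1/\rho_j)\Big).
\]
At station $j$,
\[
\sum_{k\in\mathcal C(j)}\mathsf H(y_k|\lambda_k)=\Psi(\mathbf y)+\mathsf H(y_{[j]}|1/\beta_j)+y_{[j]}\log(1/\rho_j)+\text{constant}.
\]
The log-sum inequality, applied to $a=\alpha+P'd$ and $\lambda=\alpha+P'\lambda$, gives $\sum_k\mathsf H(a_k|\lambda_k)\leq\sum_k\mathsf H(d_k|\lambda_k)$. By Lemmas \ref{lem:ent} and \ref{lem:mix}, for every $j$ and $c>1/\beta_j$,
\begin{equation}\label{eq:L2}
\mathcal L(t)-\mathcal L(s)\leq-\delta_c\int_s^t\big(\dot q_j(c,\cdot)^-\big)^3\qquad(t_0<s<t).
\end{equation}
In both cases $\mathcal L$ is nonnegative, bounded and nonincreasing on $(t_0,0]$.

\emph{Step 2: subcritical stations.} If $\rho_j<1$, then iii) and \eqref{eq:nominal} bound the length of every interval on which $\bar W_j>0$. Looking back to the last zero of $\bar W_j$ and using Lemma \ref{lem:calc}, we get
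\begin{equation}\label{eq:sub}
\bar W_j(t)+\bar Z_{[j]}(t)\leq C\big(q_j(c,t)+c-1/\beta_j\big)\qquad\text{for all }c>1/\beta_j .
\end{equation}

\emph{Step 3: $\mathcal L$ vanishes.} If $t_0$ is finite, then $\mathcal L(t)\to0$ as $t\downarrow t_0$, because the solution starts empty. Suppose that $t_0=-\infty$. We first show that $q_j(c,t)\to0$ as $t\to-\infty$, for every $c>1/\beta_j$.

Under (C1), this follows from \eqref{eq:L1} and
\[
q_j(c,t)\leq\int_{-\infty}^t(a_j-c)^+\leq\frac1{c-\lambda_j}\int_{-\infty}^t(a_j-\lambda_j)^2 .
\]
Under (C2), \eqref{eq:nominal} bounds the length of the excursions of $q_j(c,\cdot)$ by some $\ell$. So $q_j(c,t)\leq\int_t^{t+\ell}\dot q_j(c,\cdot)^-$ for $t\leq-\ell$. This tends to zero by \eqref{eq:L2} and H\"older's inequality.

Thus the mass of $\omega_t$ outside any neighborhood of $c_0$ tends to zero. The total mass is bounded and $\psi'(c_0)=0$, so $G_j(t)\to0$. For $1/\beta_j<c'<c$ we have $t-\bar\tau_j(c,t)\leq q_j(c',t)/(c-c')\to0$. So $G_j^{\rm mix}(t)\to0$ by bounded convergence. The coefficient of $\bar Z_{[j]}$ in $\mathcal L$ is zero if $\rho_j=1$, and otherwise $\bar Z_{[j]}(t)\to0$ by \eqref{eq:sub}. Hence $\mathcal L(t)\to0$ as $t\downarrow t_0$ in every case. By monotonicity, $\mathcal L\equiv0$.

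\emph{Step 4: conclusion.} Under (C1), \eqref{eq:L1} now gives $a=\lambda$ on $(t_0,0)$, so $q_j\equiv0$. Under (C2), $G_j\equiv0$ and $\psi'>0$ on $(c_0,\infty)$, so again $q_j\equiv0$. The last assertion of the theorem follows from \eqref{eq:sub}. \qed

\section{Proof of Proposition \ref{prop:ring}}\label{app:ring}

Here $\beta=c_0=1$, indices are taken modulo $3$, and bars are dropped. By Lemma \ref{lem:examples}, $0\leq\kappa\leq\gamma$. Put $\zeta=\gamma p$. Condition \eqref{eq:window} gives
\[
1<\zeta<2,\qquad\zeta(1+p)<2,\qquad p\zeta^2<\frac{4p}{(1+p)^2}<1 .
\]
Let $H_j=Z_j-W_j$, and let $y_j=\dot W_j-a_j+1\geq0$ be the idle rate. By Lemma \ref{lem:calc}, $H_j=\int\kappa_c\,\omega_t(dc)$, so $0\leq H_j\leq\gamma W_j$. Since $d_j=1-y_j-\dot H_j$,
\begin{equation}\label{eq:ring}
\dot W_j=\varepsilon(\xi_j-1)+y_j-py_{j-1}-p\dot H_{j-1},\qquad\xi(t)=(4\cdot1_{\{t<t_1\}},0,0).
\end{equation}

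\subsection{An energy estimate}

\begin{lemma}\label{lem:energy}
With $C$ independent of $\varepsilon$, of $t_1$ and of the solution,
\[
\int_0^2\big(\|\dot H\|^2+\|\dot W\|^2+\|y\|^2\big)\leq C\varepsilon^2 .
\]
Moreover $\sup_{[0,2]}|H-\gamma W|=o(\varepsilon)$ as $\varepsilon\to0$, uniformly over solutions.
\end{lemma}

\begin{proof}
Put $\eta(c)=1-b(c)$ and $\psi(c)=\eta(c)\big(\gamma(c-1)-\eta(c)\big)$. Both factors of $\psi$ are nonnegative and nondecreasing, so $G=\langle\psi',\omega_t\rangle\geq0$ at each station. At a nonempty station, $\dot W=a-1$ and $\dot H=\eta(\hat c)+\kappa_{\hat c}(a-\hat c)$. Lemma \ref{lem:calc} then gives
\[
\dot H(\gamma\dot W-\dot H)=\dot G+\kappa_{\hat c}(\gamma-\kappa_{\hat c})(a-\hat c)^2\geq\dot G .
\]
At an empty station $\dot H=\dot G=0$. Since $G(0)=0$, the function $\mathcal D=\sum_j\dot H_j(\gamma\dot W_j-\dot H_j)$ satisfies $\int_0^2\mathcal D\geq0$.

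We next bound $\mathcal D$ from above, using \eqref{eq:ring}. At a nonempty station $y_j=0$, and at an empty one $\dot W_j=\dot H_j=0$. Up to a rotation of the indices and to terms $O(\varepsilon\|\dot H\|)$ in $\mathcal D$, there are four cases.
\begin{itemize}
\item If all stations are nonempty, then $\mathcal D=-\|\dot H\|^2-\zeta\sum_j\dot H_j\dot H_{j-1}\leq-(1-\zeta/2)\|\dot H\|^2$.
\item If only station $3$ is empty, then $\dot W_1=-p^2\dot H_2+O(\varepsilon)$ and $\dot W_2=-p\dot H_1+O(\varepsilon)$. So $\mathcal D=-\|\dot H\|^2-\zeta(1+p)\dot H_1\dot H_2$.
\item If only station $1$ is nonempty, then $\dot W_1=-p^3\dot H_1+O(\varepsilon)$. So $\mathcal D\leq-\|\dot H\|^2$.
\item If all stations are empty, then $\dot H=0$ and $(I-P')y=O(\varepsilon)$.
\end{itemize}
In every case,
\[
\mathcal D\leq-\big(1-\zeta(1+p)/2\big)\|\dot H\|^2+C\varepsilon\|\dot H\|,\qquad\|\dot W\|+\|y\|\leq C(\|\dot H\|+\varepsilon).
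\]
Integration and the Cauchy--Schwarz inequality prove the first claim.

It follows that $W_j\leq C\varepsilon$. Since $a_j-1\leq\dot W_j$, we also have $q_j(c,t)\leq\int_0^2(a_j-c)^+\leq C\varepsilon^2/(c-1)$ for $c>1$. As $\kappa_c$ is nonincreasing in $c$,
\[
0\leq\gamma W_j-H_j\leq(\gamma-\kappa_c)W_j+\gamma q_j(c,\cdot)\leq C\varepsilon\Big(\gamma-\kappa_c+\frac\varepsilon{c-1}\Big).
\]
Take $c=1+\sqrt\varepsilon$ to obtain the second claim.
\end{proof}

\subsection{The limiting Skorokhod problem}

Take any sequence of solutions with $\varepsilon\to0$. By Lemma \ref{lem:energy}, along a subsequence $t_1$ converges, and $W/\varepsilon$ and $\int_0^\cdot y/\varepsilon$ converge uniformly to absolutely continuous functions. Call these limits $w$ and $\int_0^\cdot y$. Then $Z/\varepsilon\to z=\theta w$, $w(0)=0$, and
\begin{equation}\label{eq:linear}
\dot w_j+\zeta\dot w_{j-1}=\xi_j-1+y_j-py_{j-1},\qquad w_j\geq0,\quad y_j\geq0,\quad w_jy_j=0 .
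\end{equation}
Failure of (G0) or (G1) passes to the limit. It is therefore enough to find $v_0$ and $\delta$ for which every solution of \eqref{eq:linear} has the required properties. We use throughout that $\dot w_j=0$ almost everywhere on $\{w_j=0\}$.

\emph{Property (G1).} On $[1,2]$ we have $\xi=0$. There are three cases with $w\neq0$.
\begin{itemize}
\item If all coordinates are positive, then $\dot w_j=-1/(1+\zeta)$ for every $j$.
\item If only one coordinate is positive, say $w_1$, then \eqref{eq:linear} gives $(1+\zeta p^2)y_2=1-\zeta(1+p)<0$. So this case occurs only on a null set.
\item If exactly two are positive, say $w_1$ and $w_2$, then $\dot w_1=-1-p-p\zeta\dot w_2$ and $\dot w_2=-1-\zeta\dot w_1$. By \eqref{eq:window},
\[
\frac d{dt}|w|=v:=\frac{\zeta(1+2p)-2-p}{1-p\zeta^2}>0 .
\]
\end{itemize}
Thus $\min_jw_j$ is nonincreasing on $[1,2]$, and the time spent in the first case is at most $(1+\zeta)\min_jw_j(1)$. Put $C_0=3+v(1+\zeta)$. As long as $w$ has not reached the origin,
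\[
|w(t)|\geq|w(1)|+v(t-1)-C_0\min_jw_j(1).
\]
Choose $v_0=\min(v/2,1/4)$ and $\delta=v_0/(4C_0)$. Under the premise of (G1), we get $|z|\geq|w|\geq3v_0/4$ on $[1,2]$. We also get $|w(2)|\geq11v_0/4$ and $\min_jw_j(2)\leq\delta$. This proves (G1).

\emph{Property (G0).} Let $t_1=1$, so that $\xi=(4,0,0)$ on $[0,1)$. Summing \eqref{eq:linear} over $j$ gives $(1+\zeta)\frac d{dt}|w|\geq1$. Hence $|w(1)|>1/3>v_0$. On the set where $w_2>0$, equation \eqref{eq:linear} gives
\[
\begin{aligned}
\dot w_2&=-1-py_1&&\text{if }w_1=0,\\
(1-p\zeta^2)\dot w_2&=-1-\zeta(3-p)&&\text{if }w_1>0\text{ and }w_3=0,\\
(1+\zeta^3)\dot w_2&=-1-\zeta(3+\zeta)&&\text{if }w_1>0\text{ and }w_3>0 .
\end{aligned}
\]
In each case $\dot w_2<0$. So $w_2\equiv0$ on $[0,1]$, which proves (G0). \qed

\section*{Index of Notation}

\begin{tabular}{cp{11.5cm}}
$y_{[j]}$ & Sum of $y_k$ over the classes of station $j$\\
$Q,\ \lambda,\ \pi_k$ & $(I-P')^{-1}$, the total arrival rates, and $\lambda_k/\lambda_{[j]}$\\
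$h,\ h^\infty$ & Hazard rate and its limit\\
$m(x),\ \beta$ & Mean service time truncated at $x$, and the full mean\\
$\theta,\ \kappa$ & $\beta h^\infty$ and $hm-F$\\
$\tau_j^x(t)$ & Start of the current busy period of the work truncated at $x$\\
$Z_k^x,\ U_j^x$ & Number and remaining work of the $x$-old jobs\\
$q_j(c,t),\ \bar\tau_j(c,t)$ & Fluid queue served at rate $c$, and its last zero\\
$b(c)$ & Throughput of a station overloaded at rate $c$\\
$R,\ \Gamma,\ \Delta$ & Reflection matrix, covariance matrix and lifting map
\end{tabular}

\end{document}
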